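\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bQ}{\mathbf{Q}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Neg}{neg}

\begin{document}

\title[Noise stability of the index for H$\beta$E]
{Noise stability of the index for the tridiagonal Hermite $\beta$ ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix $\beta>0$ and resample the entries of the $n\times n$ Dumitriu--Edelman
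tridiagonal matrix independently at rate one. We ask how fast the index, the
number of positive eigenvalues, forgets its initial value. We prove that its
correlation at time lag $t$ tends to $1-\sqrt{1-e^{-t}}$ as $n\to\infty$,
whatever $\beta$ is. The limiting shares of the variance carried by
interactions of $1,2,3,\dots$ entries are therefore given by Catalan numbers.
For the number of eigenvalues above $x\sqrt n$, $0<|x|<2$, the limiting
correlation is a different explicit function. On the time scale $1/\log^2n$
the increments of these counts converge, in finite dimensional distributions,
to the current of a Poisson system of independent Brownian particles. The
local point process in the bulk is asymptotically unchanged at any
deterministic time tending to zero.
\end{abstract}

\maketitle

\section{Introduction}

Fix $\beta>0$. The Hermite $\beta$ ensemble (H$\beta$E) is the random
configuration of $n$ real points with density proportional to
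\begin{equation}\label{density}
\prod_{i<j}|x_i-x_j|^\beta\prod_{j=1}^n e^{-\beta x_j^2/4}.
\end{equation}
Dumitriu and Edelman \cite{DE} realized it as the spectrum
$\lambda_1,\dots,\lambda_n$ of
\begin{equation}\label{matrix}
H_n=\begin{pmatrix}
a_1&b_1&&\\ b_1&a_2&\ddots&\\ &\ddots&\ddots&b_{n-1}\\ &&b_{n-1}&a_n
\end{pmatrix},
\end{equation}
where $a_k\sim N(0,2/\beta)$ and $b_k\sim\chi_{k\beta}/\sqrt\beta$, $k\ge1$,
are independent.

Much is known about a single sample of (\ref{density}). Valk\'o and Vir\'ag
\cite{VV} proved that if $n^{1/6}(2\sqrt n-|\Lambda_n|)\to\infty$, then
\begin{equation}\label{local}
\Xi_n=\Big\{\sqrt{4n-\Lambda_n^2}\,(\lambda_i-\Lambda_n):\ 1\le i\le n\Big\}
\end{equation}
converges in law to the simple point process $\mathrm{Sine}_\beta$. With
their phase function, Bao and Su \cite{BS} showed that the index, the number
of positive eigenvalues, is asymptotically normal with mean $n/2$ and variance
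$\log n/(\pi^2\beta)$. They conjectured an analogue at the other levels of the
bulk. It follows from the central limit theorem of Bourgade, Mody and Pain
\cite{BMP}, which also covers several levels at once and more general
potentials. See \cite{NV} for uniform variance bounds, and \cite{K} for the
circular and Jacobi ensembles.

The argument of \cite{BS} writes the index as a martingale with one increment
for each row of (\ref{matrix}). The coefficients of this martingale depend on
a phase, and the phase depends on all the earlier rows. The central limit
theorem thus leaves open what kind of function of the $2n-1$ independent
entries the index is. It might be close to a sum of functions of single
entries. It might also be noise sensitive in the sense of Benjamini, Kalai and
Schramm \cite{BKS}, so that resampling one percent of the entries makes it
asymptotically uncorrelated with its old value. We ask:
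\emph{what happens to the index when a fraction of the entries is resampled?}

Resampling has been studied for eigenvectors of Wigner matrices
\cite{BLZ,ZK}. Time dependent tridiagonal models have also been considered: in
connection with Dyson's Brownian motion \cite{HP,EJN}, with independent
Brownian and Bessel entries \cite{Y}, and with stochastic resetting
\cite{AMP}. We know of no earlier result on the noise stability of bulk
eigenvalue counts of (\ref{matrix}), for any $\beta$.

Give each $a_k$ and each $b_k$ an independent Poisson clock of rate one, and
replace the entry by an independent copy whenever its clock rings. This
defines a stationary reversible process $H_n(t)$, $t\ge0$. Consider levels
$\Lambda_n$ such that
\begin{equation}\label{levels}
\limsup_{n\to\infty}\frac{|\Lambda_n|}{\sqrt n}<2,\qquad
\frac{\log(1+\Lambda_n^2)}{\log n}\longrightarrow\gamma\in[0,1],
\end{equation}
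and let $N_n(t)$ be the number of eigenvalues of $H_n(t)$ in
$(\Lambda_n,\infty)$. The index has $\gamma=0$, and a level $x\sqrt n$ with
$0<|x|<2$ has $\gamma=1$. Our first result concerns times of order one.

\begin{theorem}\label{thm1}
Assume (\ref{levels}), and for $0\le\rho\le1$ put
\[
S_\gamma(\rho)=1-(1-\gamma)\sqrt{1-\rho}-\gamma\sqrt{(1-\rho)(1-\rho/3)} .
\]
The finite dimensional distributions and the covariances of
\[
\frac{N_n(t)-EN_n(t)}{\sqrt{\log n/(\pi^2\beta)}},\qquad t\ge0,
\]
converge to those of the centered stationary Gaussian process with covariance
$S_\gamma(e^{-|t-s|})$.
\end{theorem}

In particular, if each entry is resampled with probability $\ep$, the old and
the new index have limiting correlation $1-\sqrt\ep$. The limit does not
depend on $\beta$. It does distinguish the center of the spectrum from the
levels $x\sqrt n$, $x\ne0$, which neither $\mathrm{Sine}_\beta$ nor the
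central limit theorem at a single time does.

Recall the Hoeffding decomposition $N_n=\sum_{\mathcal S}N_{n,\mathcal S}$,
see \cite{ES}. Here $\mathcal S$ runs over the sets of entries, and
$N_{n,\mathcal S}$ is a function of the entries in $\mathcal S$ with mean zero
in each of them. The terms are orthogonal.

\begin{corollary}\label{cor}
Assume (\ref{levels}). For each $k\ge1$ the ratio
$\sum_{|\mathcal S|=k}EN_{n,\mathcal S}^2/\Var N_n$ converges to the
coefficient of $\rho^k$ in $S_\gamma(\rho)$. For the index this limit is
\[
\frac1{2^{2k-1}}\cdot\frac1k\binom{2k-2}{k-1}.
\]
\end{corollary}

The shares are $\frac12,\frac18,\frac1{16},\dots$ when $\gamma=0$, and
$\frac23,\frac1{18},\frac1{27},\dots$ when $\gamma=1$. These are the laws of
the first return time to $0$ of a symmetric nearest neighbor walk with holding
probability $\frac12$ and $\frac23$. They sum to one, so neither of the two
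possibilities above occurs: every order of interaction contributes, and no
variance escapes to infinite order.

The square root singularity of $S_\gamma$ at $\rho=1$ points to a second time
scale, $1/\log^2n$. To describe it, start independent standard Brownian
motions from the points of a Poisson process of intensity $\mu$ on $\R$. The
current through the origin is
\[
J_\mu(t)=\sum_v\big[\mathbf 1(v+B_v(t)>0)-\mathbf 1(v>0)\big],
\]
where $v$ runs over the Poisson points.

\begin{theorem}\label{thm2}
Assume (\ref{levels}), put $c_\gamma=1-\gamma+\gamma\sqrt{2/3}$, and let
$\ep_n>0$ tend to $0$.

\noindent
(i) If $\ep_n\log^2n\to0$, then $P(N_n(\ep_n)=N_n(0))\to1$.

\noindent
(ii) In the sense of finite dimensional distributions,
\[
N_n\Big(\frac t{\log^2n}\Big)-N_n(0)\longrightarrow J_\mu(t),\qquad
\mu=\frac{\sqrt2\,c_\gamma}{\pi^{3/2}\beta}.
\]

\noindent
(iii) If $\ep_n\log^2n\to\infty$, the finite dimensional distributions of
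\[
\frac{N_n(\ep_nt)-N_n(0)}{\big(2c_\gamma\sqrt{\ep_n}\log n/(\pi^2\beta)\big)^{1/2}}
\]
converge to those of fractional Brownian motion of Hurst index $1/4$, with
covariance $\frac12(\sqrt s+\sqrt t-\sqrt{|t-s|})$.
\end{theorem}

So a random fraction $o(1/\log^2n)$ of the entries can be resampled without
changing the index, with high probability, and this scale is sharp. At time
$t/\log^2n$ the change of the index is asymptotically the difference of two
independent Poisson variables of mean $\sqrt t/(\pi^2\beta)$. The exponent
$1/4$ is that of a tagged particle among colliding Brownian motions \cite{H}.

In regime (iii) the net number of eigenvalues that have crossed $\Lambda_n$
diverges. Nevertheless the spectrum near $\Lambda_n$ looks as it did at the
start. Write $\Xi_n(t)$ for the point process (\ref{local}) of $H_n(t)$.

\begin{theorem}\label{thm3}
Assume (\ref{levels}) and let $\ep_n>0$ be any deterministic sequence tending
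to $0$. Then $(\Xi_n(0),\Xi_n(\ep_n))$ converges in law, for the vague
topology, to $(\Xi,\Xi)$, where $\Xi$ is a single $\mathrm{Sine}_\beta$
process.
\end{theorem}

Section 2 sets up the joint evolution of the phases of the matrices $H_n(t)$
at finitely many times, and Section 3 contains the proofs. Counting by a phase
is the method of \cite{K,VV,BS}. As in \cite{ABZ}, we run the recurrence from
the corner with small entries. Oscillating terms are removed by perturbed test
functions \cite{PSV}, and the turning point is treated with quadratic form
bounds of the kind used in \cite{RRV}. At small time lags the phases stick
together modulo $2\pi$. Here we borrow from Warren \cite{W}, who studied
particles in a smooth flow with small independent diffusivity. The operator
$L^0$ in Lemma \ref{lemF}, and the idea of solving $L^0f=\text{constant}$ with
piecewise linear behavior at infinity, are in \cite[Proposition 3]{W}. All
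estimates needed for Theorems \ref{thm1} and \ref{thm2} are proved below.
Theorem \ref{thm3} also uses the convergence of (\ref{local}) and the law of
the spectral weights from \cite{DE}.

\section{Phase evolution under resampling}

Changing the signs of all $a_k$ preserves the law of the process and reflects
the spectrum. The limits in Theorems \ref{thm1} and \ref{thm2} are symmetric,
so we may work at a level $\Lambda=2h\ge0$. Constants never depend on $h$ or
on the row number $k$.

Let $P_k=\det(\Lambda-H_k)$, $P_0=1$, and let $\cN_k$ be the number of
eigenvalues of $H_k$ above $\Lambda$. Almost surely $P_k\ne0$, and its sign is
$(-1)^{\cN_k}$. By interlacing, $\cN_k-\cN_{k-1}\in\{0,1\}$. With
$X_k=a_{k+1}$ and $Y_k=(b_k^2-k)/\sqrt k$ we have
\begin{equation}\label{rec}
P_{k+1}=(2h-X_k)P_k-(k+\sqrt k\,Y_k)P_{k-1}.
\end{equation}
The variables $X_k,Y_k$ are independent and centered, with variance $2/\beta$.
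Their moments of each order are bounded in $k$.

Put $\ell=(1+h^2)^{1/3}$ and $k_1=\lceil h^2+\ell\rceil$. For $k\ge k_1$ let
\[
y_k=\sqrt{k-h^2},\quad z_k=h+\ii y_k=\sqrt k\,e^{\ii\theta_k},\quad
\omega_k=e^{-2\ii\theta_k},\quad \eta_k=\frac{\sqrt\ell}{y_k},
\]
with $0<\theta_k\le\pi/2$. The small parameter is $\eta_k$. It satisfies
\begin{equation}\label{eta}
\frac1{y_k}\le\eta_k\le1,\qquad \frac{h+y_k}{y_k^3}\le2\eta_k,\qquad
\sum_{k\ge l}\frac{\eta_k}{y_k^2}\le3\eta_l .
\end{equation}

Set $\zeta_k=P_k-\bar z_kP_{k-1}$. Then
\begin{equation}\label{imag}
\im\zeta_k=y_kP_{k-1},\qquad \im(z_k\zeta_k)=y_kP_k .
\end{equation}
By the first identity $\zeta_k$ has a unique argument $\phi_k$ in
$(\pi\cN_{k-1},\pi\cN_{k-1}+\pi)$. Thus
\begin{equation}\label{count}
\cN_{k-1}=\lfloor\phi_k/\pi\rfloor,\qquad P_k/P_{k-1}=h+y_k\cot\phi_k .
\end{equation}
The integer $\lfloor(\phi_k+\theta_k)/\pi\rfloor$ is $\cN_{k-1}$ or
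$\cN_{k-1}+1$. By (\ref{imag}) it has the parity of $\cN_k$, so it equals
$\cN_k$. Hence $|\phi_{k+1}-\phi_k-\theta_k|<\pi$. From (\ref{rec}),
\[
\zeta_{k+1}=z_k\zeta_k+\big(\ii(y_{k+1}-y_k)-X_k\big)P_k-\sqrt k\,Y_kP_{k-1}.
\]
Inserting (\ref{imag}) and writing $w_k=e^{-2\ii\phi_k}$, we get
$\zeta_{k+1}=z_k\zeta_k(1+W_k)$, where
\[
W_k=\frac{\ii}{2y_k}\Big[X_k(1-\omega_kw_k)+Y_ke^{-\ii\theta_k}(1-w_k)\Big]
+\frac{y_{k+1}-y_k}{2y_k}(1-\omega_kw_k).
\]
Therefore $\phi_{k+1}=\phi_k+\theta_k+\Arg(1+W_k)$, with the principal
argument. We remove the deterministic rotation by setting
\begin{equation}\label{slow}
\varphi_k=2\phi_k-\sum_{l=k_1}^{k-1}
\Big(2\theta_l-\frac{\sin2\theta_l}{2\beta y_l^2}\Big).
\end{equation}

Now take times $t_0<\dots<t_d$ and put $\rho_{ij}=e^{-|t_i-t_j|}$. A
superscript $j$ refers to time $t_j$, and
$\boldsymbol\varphi_k=(\varphi_k^0,\dots,\varphi_k^d)$. In the rest of this
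section constants depend only on $\beta$, $d$ and the order of a moment, and
not on the times. Let $\cF_k$ be generated by the process $H_k(\cdot)$. The
variables $X_k^j,Y_k^j$ are independent of $\cF_k$, and
\[
EX_k^iX_k^j=EY_k^iY_k^j=2\rho_{ij}/\beta,\qquad EX_k^iY_k^j=0 .
\]
We have $y_{k+1}-y_k=1/(2y_k)+O(y_k^{-3})$, and
$|\Arg(1+w)-\im(w-w^2/2)|\le C|w|^3$ for every $w\ne-1$. Also
\[
(1-\omega w)^2+\omega(1-w)^2=1+\omega-4\omega w+\omega(1+\omega)w^2 .
\]
Hence $\Delta\varphi_k=\varphi_{k+1}-\varphi_k$ satisfies
$E(|\Delta\varphi_k|^p|\cF_k)\le C_py_k^{-p}$ for $p\ge1$, and
\begin{equation}\label{drift}
E(\Delta\varphi_k|\cF_k)=\frac1{y_k^2}\im\Big[-\Big(\frac12+\frac2\beta\Big)
\omega_kw_k+\frac{\omega_k(1+\omega_k)}{2\beta}(w_k)^2\Big]+O(y_k^{-3}).
\end{equation}
The leading term of $\Delta\varphi_k$ is
$y_k^{-1}\re[X_k(1-\omega_kw_k)+Y_ke^{-\ii\theta_k}(1-w_k)]$. Using
$\re u\,\re v=\frac12\re(u\bar v+uv)$ we obtain, with
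$A_k=1+\cos^2\theta_k=1+h^2/k$,
\begin{multline}\label{cov}
E(\Delta\varphi_k^i\Delta\varphi_k^j|\cF_k)=\frac{2\rho_{ij}}{\beta y_k^2}
\Big\{A_k+\cos(\varphi_k^i-\varphi_k^j)\\
-\frac12\re\big[(1+3\omega_k)(w_k^i+w_k^j)-\omega_k(1+\omega_k)w_k^iw_k^j\big]
\Big\}+O(y_k^{-3}).
\end{multline}
In both formulas the products of two $w$'s carry the factor $1+\omega_k$. This
matters at the center of the spectrum, where $\omega_k=-1$ and such products
do not oscillate.

For $1\le A\le2$ define, on $\R^{d+1}$,
\[
L_A=\frac1\beta\sum_{i,j=0}^d\rho_{ij}\big(A+\cos(x_i-x_j)\big)\partial_i\partial_j,
\quad
g_{ij}(\psi)=(A+1)(1-\rho_{ij})+\rho_{ij}(1-\cos\psi).
\]
Note that $\rho_{ij}(A+\cos\psi)=A+1-g_{ij}(\psi)$. Call $f$ \emph{shift
invariant} if it depends only on the differences $x_i-x_j$. For such $f$,
\begin{equation}\label{shift}
L_Af=-\frac2\beta\sum_{i<j}g_{ij}(x_i-x_j)\,\partial_i\partial_jf .
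\end{equation}
In particular $L_A$ acts on a function of $x_i-x_j$ as
$\frac2\beta g_{ij}\,d^2/d\psi^2$. For smooth complex $f$ write
$\|f\|=\max_{1\le|\alpha|\le4}\sup|\partial^\alpha f|$.

\begin{lemma}\label{lemavg}
If $\|f\|<\infty$, there are $\cF_k$-measurable variables $f_k$, $k\ge k_1$,
such that
\begin{gather*}
|f_k-f(\boldsymbol\varphi_k)|\le C\|f\|\eta_k,\qquad
E|f_{k+1}-f_k|^4\le C\|f\|^4y_k^{-4},\\
\big|E(f_{k+1}-f_k|\cF_k)-y_k^{-2}L_{A_k}f(\boldsymbol\varphi_k)\big|
\le C\|f\|\eta_ky_k^{-2}.
\end{gather*}
\end{lemma}

\begin{proof}
By Taylor's formula, (\ref{drift}) and (\ref{cov}), the conditional mean of
$f(\boldsymbol\varphi_{k+1})-f(\boldsymbol\varphi_k)$ is
$y_k^{-2}L_{A_k}f(\boldsymbol\varphi_k)+O(\|f\|y_k^{-3})$ plus a bounded
number of terms
\begin{equation}\label{osc}
c_k(1-\omega_k^\nu)u_k,\qquad
c_k=\frac{p(\omega_k)}{y_k^2(1-\omega_k)}=\frac{p(\omega_k)z_k}{2\ii y_k^3},
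\end{equation}
and similar terms with $\omega_k$ and the $w$'s conjugated. Here
$\nu\in\{1,2\}$, $p$ is a polynomial of degree at most one with bounded
coefficients, and $u_k$ is a first or second derivative of $f$ at
$\boldsymbol\varphi_k$ times a product of $\nu$ of the $w_k^j$.

Since $w_{k+1}=\omega_kw_k\exp(-\ii\Delta\varphi_k)(1+O(y_k^{-2}))$, a second
use of Taylor's formula gives
\[
E(u_{k+1}|\cF_k)=\omega_k^\nu u_k+O(\|f\|y_k^{-2}).
\]
The function $\omega=(h-\ii y)/(h+\ii y)$ has $|d\omega/dy|\le1/y$. So
(\ref{eta}) gives $|c_k|\le C\eta_k$ and $|c_{k+1}-c_k|\le C\eta_ky_k^{-2}$.
Consequently
\[
E(c_{k+1}u_{k+1}-c_ku_k|\cF_k)=-c_k(1-\omega_k^\nu)u_k+O(\|f\|\eta_ky_k^{-2}).
\]
Let $f_k$ be $f(\boldsymbol\varphi_k)$ plus all the terms $c_ku_k$, the
conjugated ones included. Then the terms (\ref{osc}) cancel. Finally
$|c_k(1-\omega_k^\nu)|\le Cy_k^{-2}$, so that
$|f_{k+1}-f_k|\le C\|f\|(|\Delta\boldsymbol\varphi_k|+y_k^{-2})$.
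\end{proof}

We shall apply this to approximate eigenfunctions. Let $|F|\le2$,
$|\kappa|\le1$, $k_1\le l\le m$ and $T=\sum_{k=l}^{m-1}y_k^{-2}$. By the lemma,
\[
EF_{k+1}=e^{\kappa/y_k^2}EF_k
+y_k^{-2}E(L_{A_k}F-\kappa F)(\boldsymbol\varphi_k)
+O\big((\|F\|+|\kappa|)\eta_ky_k^{-2}\big).
\]
Iterating and using (\ref{eta}), we find
\begin{multline}\label{eigen}
\big|EF(\boldsymbol\varphi_m)-e^{\kappa T}EF(\boldsymbol\varphi_l)\big|\\
\le Ce^{|\kappa|T}\Big[(\|F\|+|\kappa|)\eta_l+\sum_{k=l}^{m-1}y_k^{-2}
E\big|(L_{A_k}F-\kappa F)(\boldsymbol\varphi_k)\big|\Big].
\end{multline}

Only two values of $A$ matter. Split the integers $k_1\le k\le n$ into
$\mathcal K_2=\{k\le2h^2\}$ and $\mathcal K_1=\{k>2h^2\}$, either of which may
be empty, and let $T_A=\sum_{k\in\mathcal K_A}y_k^{-2}$. On $\mathcal K_2$ we
have $(2-A_k)y_k^{-2}=1/k$, and on $\mathcal K_1$ we have
$(A_k-1)y_k^{-2}\le2h^2/k^2$. Hence
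\begin{equation}\label{freeze}
\sum_{k\in\mathcal K_A}|A_k-A|\,y_k^{-2}\le C,\qquad A=1,2 .
\end{equation}
If $2h=\Lambda_n$ satisfies (\ref{levels}), then
$T_2=\frac23\log(1+h^2)+O(1)$ and $T_1+T_2=\log(n/\ell)+O(1)$. Thus
\begin{equation}\label{times}
T_2=\big(\tfrac23\gamma+o(1)\big)\log n,\qquad T_1=(1-\gamma+o(1))\log n .
\end{equation}

\section{Proofs of main results}

\noindent
{\bf Proof of Theorem \ref{thm1}.}
Section 2 describes the phase beyond the turning point $k=h^2$. The following
lemma controls everything that happens before. Its second part is needed only
for the other two theorems.

\begin{lemma}\label{lemturn}
Fix $K\ge2$. Uniformly in $h\ge0$ and $k_1\le m\le h^2+K\ell$,

\noindent
(i) $E\phi_m^4\le C_K$;

\noindent
(ii) $E|\phi_m(t)-\phi_m(0)|\to0$ as $t\to0$.
\end{lemma}

\begin{proof}
We have $0<\phi_m<\pi m$, and $H_m(t)=H_m(0)$ with probability at least
$e^{-2mt}$. So we may assume that $m$ is large, and in (ii) that
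$m\to\infty$. Note that $y_m=O(m^{1/6})$ and $\sqrt m-h=O(m^{-1/6})$.

Fix $\alpha\in(0,\pi)$, and let constants depend on $K$ and $\alpha$. Put
$\tau=h+y_m\cot\alpha$ and $\bA=2h-H_m-\tau e_me_m^{T}$. By (\ref{count}), the
pivots of $\bA$ are $P_j/P_{j-1}$ for $j<m$, and $y_m(\cot\phi_m-\cot\alpha)$.
Its number of negative eigenvalues is therefore
\begin{equation}\label{neg}
\Neg(\bA)=\lceil(\phi_m-\alpha)/\pi\rceil .
\end{equation}
In this proof only, set $b_0=0$ and $b_m=\tau$. Then
\[
\langle v,\bA v\rangle=\sum_{j<m}b_j(v_{j+1}-v_j)^2
+\sum_{j\le m}\big(2h-\sqrt{j-1}-\sqrt j-q_j\big)v_j^2,
\]
where $q_j=a_j+(b_{j-1}-\sqrt{j-1})+(b_j-\sqrt j)$.

Cut $\{1,\dots,m\}$ into consecutive blocks $I_0,I_1,\dots$, numbered from $m$
downwards, with lengths between $m^{1/3}$ and $4m^{1/3}$. Let $\|v\|_s$ and
$\|\nabla v\|_s$ be the Euclidean norms of $v$ and of its differences inside
$I_s$. Put
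\[
M_s=m^{-1/6}\max_{I}\Big|\sum_{j\in I}q_j\Big|,\qquad
\mathcal E(v)=m^{2/3}\sum_{j<m}(v_{j+1}-v_j)^2+\sum_s(1+s)\|v\|_s^2,
\]
where $I$ runs over the subintervals of $I_s$. For $1\le j<m$ we have
$|b_j-\sqrt j|\le|Y_j|$ and
$E(b_j-\sqrt j)=-E(b_j-\sqrt j)^2/(2\sqrt j)=O(j^{-1/2})$. Also
$\tau-\sqrt m=O(m^{1/6})$. By the Doob and Burkholder inequalities, each
moment of $M_s$ is bounded uniformly in $m$ and $s$. Summation by parts,
starting from the point of $I_s$ where $v_j^2$ is smallest, gives
\begin{equation}\label{parts}
m^{1/6}\Big|\sum_{j\in I_s}q_jv_j^2\Big|
\le M_s\big(\|v\|_s^2+2m^{1/3}\|v\|_s\|\nabla v\|_s\big).
\end{equation}

The event $\Omega=\{b_j\ge\sqrt j-\sqrt m/8\text{ for all }j<m\}$ fails with
probability $O(m^{-p})$ for every $p$. We have
$2h-\sqrt{j-1}-\sqrt j\ge2(\sqrt m-\sqrt j)-Cm^{-1/6}$. For one copy of
$\sqrt m-\sqrt j$ we use the lower bound $sm^{-1/6}/2$, valid on $I_s$. For
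the other we use
\[
\sum_{j\le m}(\sqrt m-\sqrt j)v_j^2\ge
\frac14\sum_{j<m}(\sqrt m-\sqrt{j+1})(v_{j+1}-v_j)^2 .
\]
On $\Omega$ the total coefficient of $(v_{j+1}-v_j)^2$ is then at least
$\sqrt m/8$. Together with (\ref{parts}), this shows that on $\Omega$
\begin{equation}\label{form}
m^{1/6}\langle v,\bA v\rangle\ge\frac1{16}\mathcal E(v)
+\sum_s\Big(\frac s4-R_s\Big)\|v\|_s^2,\qquad R_s=C(1+M_s^2)\ge1 .
\end{equation}

The form $\|\nabla v\|_s^2$ has eigenvalues
$4\sin^2(\pi j/(2|I_s|))\ge j^2m^{-2/3}/4$, $0\le j<|I_s|$. Dropping the
differences between blocks in (\ref{form}), we get from the min-max principle
\[
\Neg(\bA)\le m\mathbf 1_{\Omega^c}+C\sum_s\sqrt{R_s}\,\mathbf 1(4R_s>s).
\]
The right side is bounded in $L^4$. By (\ref{neg}) this proves (i).

For (ii), mark quantities at time $t$ with a prime, and define
$\widetilde M_s$ like $M_s$ with $q_j'-q_j$ in place of $q_j$. The differences
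$a_j'-a_j$ and $b_j'-b_j$ are independent and centered, with variance $O(t)$.
So $E\widetilde M_s^2\le Ct$. The sixth moments are bounded, and hence
$E\widetilde M_s^4\le C\sqrt t$. As in (\ref{parts}),
\begin{equation}\label{pert}
m^{1/6}|\langle v,(\bA'-\bA)v\rangle|\le
\Big(\max_j\frac{|b_j'-b_j|}{\sqrt m}
+2\max_s\frac{\widetilde M_s}{\sqrt{1+s}}\Big)\mathcal E(v).
\end{equation}
The first maximum has second moment $O(t)$, and the second has fourth moment
$O(\sqrt t)$.

Let $\delta>0$. By the moment bounds there is $R$ such that, for large $m$ and
with probability at least $1-\delta$, the event $\Omega$ holds and
$R_s\le s/4+R\,\mathbf 1(s\le R)$ for all $s$. Let $\bQ$ be $Rm^{-1/6}$ times
the coordinate projection onto the blocks $s\le R$. On that event
(\ref{form}) gives $m^{1/6}\langle v,(\bA+\bQ)v\rangle\ge\mathcal E(v)/16$.
Fix $u\in(0,1/2)$. By (\ref{pert}), with probability at least
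$1-\delta-o(1)$,
\[
\bA'\ge\bA-u(\bA+\bQ)\ge(1-u)(\bA-2u\bQ),
\]
and then $\Neg(\bA')\le\Neg(\bA-2u\bQ)$.

Subtracting $2u\bQ$ translates the Gaussian vector $(a_j)$ by a vector of
length at most $C_Ru$. So the laws of $\Neg(\bA-2u\bQ)$ and $\Neg(\bA)$ are
within $C_Ru$ in total variation. The first variable dominates the second.
Hence for every integer $j$,
\[
P\big(\Neg(\bA)\le j<\Neg(\bA-2u\bQ)\big)\le C_Ru .
\]
Summing over $0\le j<j_0$ and using (i), we get
\[
P\big(\Neg(\bA')>\Neg(\bA)\big)\le\delta+o(1)+C/j_0+j_0C_Ru .
\]
Choosing $\delta$, $j_0$ and $u$ in this order shows that the left side tends
to $0$. The pair $(\bA,\bA')$ is exchangeable, so
$P(\Neg(\bA')\ne\Neg(\bA))\to0$. By (\ref{neg}), the probability that a point
of $\alpha+\pi\Z$ lies strictly between $\phi_m$ and $\phi_m'$ tends to $0$.
Letting $\alpha$ run through a fine finite net gives $\phi_m'-\phi_m\to0$ in
probability, and (i) upgrades this to $L^1$.
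\end{proof}

Fix $t_0<\dots<t_d$ and $\xi\in\R^{d+1}$, and let constants depend on them.
Put $\sigma^2=4\log n/\beta$. For $A\in\{1,2\}$ let
\[
D_A(\rho)=\sqrt{(A+1-A\rho)^2-\rho^2},
\]
so that $D_1(\rho)=2\sqrt{1-\rho}$ and $D_2(\rho)=3\sqrt{(1-\rho)(1-\rho/3)}$.
For $i\ne j$ the function $g_{ij}$ is positive, and the mean of $1/g_{ij}$
over a period is $1/D_A(\rho_{ij})$. So there is a smooth periodic $\chi_{ij}$
with $g_{ij}\chi_{ij}''=D_A(\rho_{ij})-g_{ij}$. Define
\begin{align*}
F(x)&=e^{\ii\xi\cdot x/\sigma}
\Big(1+\sigma^{-2}\sum_{i<j}\xi_i\xi_j\chi_{ij}(x_i-x_j)\Big),\\
\kappa_A&=-\frac1{\beta\sigma^2}\sum_{i,j}\xi_i\xi_j\big(A+1-D_A(\rho_{ij})\big).
\end{align*}
The operator $L_A$ multiplies the exponential by
$-(\beta\sigma^2)^{-1}\sum_{i,j}\xi_i\xi_j(A+1-g_{ij})$, and it maps
$\chi_{ij}$ to $\frac2\beta(D_A(\rho_{ij})-g_{ij})$. The $g_{ij}$ cancel in
$L_AF$, and all remaining terms are $O(\sigma^{-3})$. Thus
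\[
L_{A_k}F-\kappa_AF=O\big(\sigma^{-3}+\sigma^{-2}|A_k-A|\big),\qquad
\|F\|=O(\sigma^{-1}).
\]
Apply (\ref{eigen}) on $\mathcal K_2$ and then on $\mathcal K_1$. By
(\ref{freeze}) and (\ref{times}) the errors are $O(\sigma^{-1})$. By Lemma
\ref{lemturn}(i), $\boldsymbol\varphi_{k_1}/\sigma\to0$ in probability. Hence
\[
Ee^{\ii\xi\cdot\boldsymbol\varphi_{n+1}/\sigma}
=e^{\kappa_1T_1+\kappa_2T_2}+o(1)\longrightarrow
\exp\Big(-\frac12\sum_{i,j}\xi_i\xi_jS_\gamma(\rho_{ij})\Big).
\]

Next apply Lemma \ref{lemavg} to $f(x)=x_0$. It shows that
$\varphi_{n+1}-\varphi_{k_1}$ is $O(1)$ plus a martingale whose $k$th
increment has $L^4$ norm $O(1/y_k)$. Burkholder's inequality and Lemma
\ref{lemturn}(i) give $E\varphi_{n+1}^4=O(\sigma^4)$. So the first and second
moments of $\boldsymbol\varphi_{n+1}/\sigma$ converge too. By (\ref{count})
and (\ref{slow}), $2\pi N_n(t)-\varphi_{n+1}(t)$ is within $2\pi$ of a
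deterministic number. Since $(\sigma/2\pi)^2=\log n/(\pi^2\beta)$, the theorem
follows. \qed

\medskip\noindent
{\bf Proof of Corollary \ref{cor}.}
The conditional mean of $N_{n,\mathcal S}(t)$ given $H_n(0)$ is
$e^{-t|\mathcal S|}N_{n,\mathcal S}(0)$. Hence
\[
\Cov(N_n(0),N_n(t))=\sum_{k\ge1}e^{-kt}\sum_{|\mathcal S|=k}EN_{n,\mathcal S}^2 .
\]
The ratios in the corollary thus form probability distributions whose
generating functions converge to $S_\gamma$ on $(0,1)$. The continuity theorem
for generating functions gives convergence of the coefficients. \qed

\medskip\noindent
{\bf Proof of Theorem \ref{thm2}.}
We first show that phases at nearby times stick together modulo $2\pi$. Write
$\langle\psi\rangle$ for the distance from $\psi$ to $2\pi\Z$. For small $\ep$
let $k_*$ be the first $k\ge k_1$ with $\eta_k\le\ep^2$. Then
$\eta_{k_*}\ge\ep^2/2$.

\begin{lemma}\label{lemstick}
Let $\psi_k=\varphi_k(\ep)-\varphi_k(0)$. As $\ep\to0$, uniformly in $h\ge0$
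and $k\ge k_1$,

\noindent
(i) $E|\psi_k|\le o(1)+C\sqrt\ep\log(1/\eta_k)$;

\noindent
(ii) $E\langle\psi_k\rangle=o(1)$.
\end{lemma}

\begin{proof}
Use the two times $0$ and $\ep$. Then $g_{01}$ lies between two constant
multiples of $g(\psi)=\ep+1-\cos\psi$, uniformly in $A$.

Let $m_s=\lceil h^2+2^s\ell\rceil$. Then $\eta_{m_s}\le2^{-s/2}$ and
$\sum_{m_s\le k<m_{s+1}}y_k^{-2}\le2$. Take
\[
f(\psi)=\sqrt{\delta^2+\psi^2},\qquad \delta=\sqrt\ep+2^{-s/8}.
\]
We have $0\le gf''\le C\delta$ and
$\|f\|\eta_{m_s}\le C\delta^{-3}2^{-s/2}\le C\delta$. Since
$|\psi|\le f\le|\psi|+\delta$, Lemma \ref{lemavg} gives
\[
E|\psi_k|\le E|\psi_{m_s}|+C(\sqrt\ep+2^{-s/8}),\qquad m_s\le k\le m_{s+1}.
\]
Summing from any fixed $s_0$, we get for all $k\ge k_1$
\[
E|\psi_k|\le\max_{k_1\le m\le m_{s_0}}E|\psi_m|+C2^{-s_0/8}
+C\sqrt\ep\,\big(1+\log(1/\eta_k)\big).
\]
The maximum tends to $0$ by Lemma \ref{lemturn}(ii), and $s_0$ is arbitrary.
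This proves (i), and also (ii) for $k\le k_*$.

For $k\ge k_*$ use $V=g^{1/4}$. Direct differentiation gives
\[
gV''=V\Big(-\frac{1+\ep}8-\frac g{16}+\frac{3(2\ep+\ep^2)}{16g}\Big)
\le-\frac V8+\ep^{1/4}.
\]
So $L_AV\le-cV+C\ep^{1/4}$ for some $0<c\le1$. From $|g'|\le\sqrt{2g}$ we get
$\|V\|\le C\ep^{-7/4}$, and hence $\|V\|\eta_k\le C\ep^{1/4}$. The variables
$V_k$ of Lemma \ref{lemavg} therefore satisfy
\[
EV_{k+1}\le(1-cy_k^{-2})EV_k+Cy_k^{-2}\ep^{1/4}.
\]
By induction $EV_k\le\max(EV_{k_*},C\ep^{1/4}/c)$, which is $o(1)$ by (i).
Since $\langle\psi\rangle\le CV(\psi)$, this proves (ii).
\end{proof}

To pass from phases to integers we use the following fact. Under
(\ref{levels}),
\begin{equation}\label{unif}
\phi_n\text{ and }\phi_{n+1}\text{ are each asymptotically uniform modulo }\pi .
\end{equation}
Indeed, let $f(x)=e^{\ii mx}$ with a fixed integer $m\ne0$. Then
$L_{A_k}f=-(A_k+1)m^2f/\beta$. For $y_k^2\ge\sqrt n$ and large $n$, Lemma
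\ref{lemavg} gives
\[
|Ef_{k+1}|\le(1-cy_k^{-2})|Ef_k|+C\eta_ky_k^{-2}.
\]
In this range $\eta_k=O(n^{-1/12})$, and the sum of $y_k^{-2}$ up to $k=n-1$
diverges. So $Ee^{\ii m\varphi_n}$ and $Ee^{\ii m\varphi_{n+1}}$ tend to $0$,
which is (\ref{unif}).

If $\ep_n\log^2n\to0$, Lemma \ref{lemstick}(i) gives
$\phi_{n+1}(\ep_n)-\phi_{n+1}(0)\to0$ in probability. With (\ref{count}) and
(\ref{unif}), this proves part (i) of the theorem.

For the other two parts fix $0=t_0<t_1<\dots<t_d$ and observe the process at
the times $\ep t_j$, so that now $\rho_{ij}=e^{-\ep|t_i-t_j|}$. Let $\xi$
range over a bounded set of vectors in $\R^{d+1}$ with $\sum_j\xi_j=0$.
Constants may depend on this set and on the $t_j$. Define
\begin{align*}
G(x)&=\frac1{2\pi}\int_{-\pi}^{\pi}
\exp\Big(\ii\sum_j\xi_j\Big\lfloor\frac{x_j+v}{2\pi}\Big\rfloor\Big)dv,\\
\Gamma(x)&=\frac1{2\pi}\int_\R
\Big[\exp\Big(\ii\sum_j\xi_j\mathbf 1(x_j+v>0)\Big)-1\Big]dv .
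\end{align*}
Both functions are Lipschitz and shift invariant, and $\Gamma$ is positively
homogeneous of degree one. Moreover
\begin{equation}\label{quasi}
G(x+2\pi m)=e^{\ii\xi\cdot m}G(x)\quad(m\in\Z^{d+1}),\qquad
G=1+\Gamma\ \text{ if }\max_j|x_j|<\pi .
\end{equation}
Expanding the exponentials gives
\begin{equation}\label{expand}
G(x)=1+\frac{\ii\xi\cdot x}{2\pi}+O\big(|\xi|^2(1+|x|^2)\big),\qquad
\Gamma(x)=\frac{\ii\xi\cdot x}{2\pi}+O(|\xi|^2|x|).
\end{equation}
Let $B=(B(t_0),\dots,B(t_d))$ be values of a standard Brownian motion, and put
$\Psi(\xi)=2\pi E\Gamma(B)$. By (\ref{expand}), $\Psi(\xi)=O(|\xi|^2)$. By the
exponential formula for Poisson processes,
\begin{equation}\label{campbell}
E\exp\Big(\ii\sum_j\xi_jJ_\mu(t_j)\Big)=e^{\mu\Psi(\xi)}.
\end{equation}
The main step is that $G$, smoothed with a Cauchy kernel of the right width,
is an approximate eigenfunction.

\begin{lemma}\label{lemF}
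Let $A\in\{1,2\}$ and $r=\sqrt{2(A+1)\ep}$. Let $U=B/|Z|$, where $Z$ is
standard normal and independent of $B$. Put
\[
F(x)=EG(x+rU),\qquad \kappa_A=\frac{\sqrt{(A+1)\ep}}{\pi^{3/2}\beta}\Psi(\xi).
\]
For $\ep\le1$ we have $|F-G|\le C\ep^{1/4}$ and $\|F\|\le C\ep^{-3/2}$. For all
$x\in\R^{d+1}$ and $A'\in[1,2]$,
\begin{equation}\label{main}
|L_{A'}F(x)-\kappa_AF(x)|\le C|\xi|^2\sqrt\ep\,
\Big(\ep^{1/4}+|A'-A|+\sum_j\langle x_j-x_0\rangle\Big).
\end{equation}
\end{lemma}

\begin{proof}
By shift invariance we may put $x_0=0$ and regard $x$, $B$ and $U$ as elements
of $\R^d$. In linear coordinates in which $B$ is standard normal, $U$ has the
density $c_d(1+|u|^2)^{-(d+1)/2}$, the Poisson kernel of a half space. Its
derivatives are integrable, $E|U|^{1/2}<\infty$, and $G$ is bounded and
Lipschitz. This gives the first two bounds.

Next we claim that for $i\ne j$,
\begin{equation}\label{mixed}
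|\partial_i\partial_jF(x)|\le\frac{C|\xi|^2r}{r^2+\langle x_i-x_j\rangle^2}.
\end{equation}
Increase $x_i$ and $x_j$ by a small $\delta$. The mixed second difference of
the integrand defining $G(x+rU)$ vanishes unless both integer parts jump. In
that case its modulus is at most $|\xi_i\xi_j|$. Now $v$ is uniform modulo
$2\pi$, and $r(U_i-U_j)$ is an independent Cauchy variable of scale
$r|t_i-t_j|^{1/2}$. Its density modulo $2\pi$ is at most
$Cr/(r^2+\langle\psi\rangle^2)$. Dividing by $\delta^2$ and letting
$\delta\to0$ proves (\ref{mixed}).

Since $g_{ij}(\psi)\le C(\ep+\langle\psi\rangle^2)$, formulas (\ref{shift})
and (\ref{mixed}) give
\[
|L_AF|\le C|\xi|^2\sqrt\ep,\qquad
|L_{A'}F-L_AF|\le C|\xi|^2\sqrt\ep\,|A'-A| .
\]
These bounds imply (\ref{main}) when $\sum_j\langle x_j\rangle\ge1$. By the
first relation in (\ref{quasi}), it remains to treat $A'=A$ and $|x|\le1$.

In this region
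\[
g_{ij}(x_i-x_j)=\tfrac12\big(r^2|t_i-t_j|+(x_i-x_j)^2\big)\big(1+O(\ep+|x|^2)\big).
\]
Let
$L^0=-\beta^{-1}\sum_{i<j}(r^2|t_i-t_j|+(x_i-x_j)^2)\partial_i\partial_j$ and
\[
f(x)=E[\Gamma(x+rU)-\Gamma(rU)].
\]
If $p_r$ is the density of $rU$, then
\[
\nabla^2(F-f)(x)=\int(G-1-\Gamma)(z)\,\nabla^2p_r(z-x)\,dz .
\]
By (\ref{quasi}) and (\ref{expand}), the first factor vanishes for $|z|<\pi$
and is $O(|\xi|^2|z|^2)$ otherwise. For $|z|\ge\pi$ the second factor is
$O(r|z|^{-d-3})$. So $\nabla^2(F-f)(x)=O(|\xi|^2r)$. Together with
(\ref{mixed}), this yields
\begin{equation}\label{compare}
L_AF(x)=L^0f(x)+O\big(|\xi|^2r(\ep+|x|^2)\big).
\end{equation}

We now show that $L^0f=\kappa_A$ identically. The Hessian form of a shift
invariant function is
$\nabla^2f[v,v]=-\sum_{i<j}(v_i-v_j)^2\partial_i\partial_jf$. Hence
\[
\beta L^0f=r^2E\,\nabla^2f[B,B]+\nabla^2f[x,x].
\]
In the coordinates in which $B$ is standard normal, this equals
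$(r^2\triangle+\mathcal D(\mathcal D-1))f$, where $\triangle$ is the Laplacian
and $\mathcal D=x\cdot\nabla$. The gradient $\nabla f$ is the Poisson integral
of the bounded function $\nabla\Gamma$, which is homogeneous of degree zero.
So $\nabla f$ is harmonic and homogeneous of degree zero in $(x,r)$, and
\[
r^2\triangle\nabla f=-r\partial_r(r\partial_r-1)\nabla f
=-\mathcal D(\mathcal D+1)\nabla f .
\]
Since $\nabla\mathcal D=(\mathcal D+1)\nabla$, this says that $\nabla L^0f=0$.
To find the constant, take $x=0$. For $s>0$, the heat equation and homogeneity
show that $E\Gamma(x+sB)$ has Laplacian
$s^{-1}\partial_sE\Gamma(sB)=s^{-1}E\Gamma(B)$ at $x=0$. Its Hessian is
$O(1/s)$ everywhere, so we may put $s=r/|Z|$ and average over $Z$. We obtain
\[
L^0f=\frac r\beta\,E|Z|\;E\Gamma(B)=\kappa_A .
\]
Finally $|F(x)-1|\le C(\ep^{1/4}+|x|)$ and $|\kappa_A|\le C|\xi|^2\sqrt\ep$.
So (\ref{compare}) gives (\ref{main}).
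\end{proof}

Let $\ep=\ep_n\to0$ with $\ep\ge1/\log^2n$. Let $\xi=\xi_n$ have coordinate
sum zero, and suppose that $|\xi|^2\sqrt\ep\log n$ is bounded. For large $n$
we have $k_*<n$, and $\sum_{k<k_*}y_k^{-2}=O(\log\log n)$. By Lemma
\ref{lemstick}(i), $G(\boldsymbol\varphi_{k_*})\to1$ in probability.

Apply (\ref{eigen}), with the functions of Lemma \ref{lemF}, on the parts of
$\mathcal K_2$ and $\mathcal K_1$ where $k\ge k_*$. There $|\kappa_A|T_A$ is
bounded and $\|F\|\eta_k=O(\sqrt\ep)$. By (\ref{main}), (\ref{freeze}) and
Lemma \ref{lemstick}(ii), the sum in (\ref{eigen}) is
$|\xi|^2\sqrt\ep\,o(\log n)=o(1)$. At the ends of each range we may replace
$F$ by $G$. With (\ref{times}), this gives
\[
EG(\boldsymbol\varphi_{n+1})=\exp\big(\mu\,\Psi(\xi)\sqrt\ep\log n\big)+o(1),
\qquad
\mu=\frac{\frac23\sqrt3\,\gamma+\sqrt2\,(1-\gamma)}{\pi^{3/2}\beta},
\]
and this $\mu$ is the one in the theorem. By Lemma \ref{lemstick}(ii) there
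are random integers $m_j$ such that
$\varphi_{n+1}^j-\varphi_{n+1}^0-2\pi m_j\to0$ in probability. By
(\ref{count}) and (\ref{unif}), $m_j=N_n(\ep t_j)-N_n(0)$ with probability
tending to one. So (\ref{quasi}) yields
\begin{equation}\label{final}
E\exp\Big(\ii\sum_j\xi_jN_n(\ep t_j)\Big)
=\exp\big(\mu\,\Psi(\xi)\sqrt\ep\log n\big)+o(1).
\end{equation}

Taking $\ep=1/\log^2n$ and $\xi$ fixed, and comparing with (\ref{campbell}),
we get part (ii). For part (iii), note that $\sum_j\xi_j=0$ implies
\[
\int_\R\Big(\sum_j\xi_j\mathbf 1(x_j+v>0)\Big)^2dv
=-\sum_{i<j}\xi_i\xi_j|x_i-x_j| .
\]
Hence
\[
\Psi(\xi)=\frac1{\sqrt{2\pi}}\sum_{i<j}\xi_i\xi_j\sqrt{|t_i-t_j|}+O(|\xi|^3).
\]
Apply (\ref{final}) to $\xi/s_n$, where $\xi$ is fixed and
\[
s_n^2=\mu\sqrt{2\ep_n/\pi}\,\log n=\frac{2c_\gamma\sqrt{\ep_n}\log n}{\pi^2\beta}
\longrightarrow\infty .
\]
The limit is $\exp(\frac12\sum_{i<j}\xi_i\xi_j\sqrt{|t_i-t_j|})$. This is the
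characteristic function of the increments of the stated fractional Brownian
motion. \qed

\medskip\noindent
{\bf Proof of Theorem \ref{thm3}.}
Let $x_i$ be the points of $\Xi_n$, and let $p_i$ be the squared last
coordinate of the corresponding unit eigenvector of $H_n$. Put
\[
\nu_n=\sum_inp_i\delta_{x_i},\qquad s_n(z)=\int\frac{\nu_n(dx)}{x-z},
\]
and mark quantities at time $\ep_n$ with a prime. With
$\varrho_n=\sqrt{4n-\Lambda_n^2}$, Cramer's rule gives
\[
s_n(z)=-\frac n{\varrho_n}\cdot\frac{P_{n-1}}{P_n}
\quad\text{at the level }\Lambda=\Lambda_n+z/\varrho_n .
\]
For fixed real $z$ these levels satisfy (\ref{levels}). Use the second
identity in (\ref{count}), together with (\ref{unif}) and Lemma
\ref{lemstick}(ii), after a reflection if $\Lambda<0$. It follows that
$s_n(z)$ is tight and that $s_n'(z)-s_n(z)\to0$ in probability.

The function $1/(s_n+\ii)$ is analytic and bounded by one in the upper half
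plane. It is thus the Poisson integral of its boundary values, whose imaginary
part is $-1/(1+s_n^2)$. Fix $w$ with $\im w>0$. Tightness on the real line
shows that $|s_n(w)+\ii|^{-1}$ is bounded below in probability, so $s_n(w)$ is
tight. By dominated convergence,
$(s_n'(w)+\ii)^{-1}-(s_n(w)+\ii)^{-1}\to0$ in $L^1$. Therefore
$s_n'(w)-s_n(w)\to0$ in probability.

The measure $\nu_n(dx)/(1+x^2)$ has mass $\im s_n(\ii)$. These measures thus
have tight laws as finite measures on $\R\cup\{\infty\}$. The values
$\im s_n(w)$ are continuous functionals of such a measure, and for $w$ in a
countable dense set they determine it. So every subsequential limit
$(\Xi,\nu,\Xi',\nu')$ of $(\Xi_n,\nu_n,\Xi_n',\nu_n')$ has $\nu=\nu'$.

By \cite{DE}, the vector $(p_i)$ is independent of the eigenvalues and has the
Dirichlet law with parameters $(\beta/2,\dots,\beta/2)$. With the convergence
of (\ref{local}), this shows that $\Xi$ is $\mathrm{Sine}_\beta$ and that
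$\nu$ puts independent, strictly positive gamma weights on its points. So
$\Xi$ is the set of atoms of $\nu$. By stationarity, $\Xi'$ is the set of
atoms of $\nu'$. Hence $\Xi=\Xi'$. \qed

\vskip2mm
\noindent
{\bf Concluding remarks.}
All our results concern fixed $\beta$, levels in the bulk, and finitely many
deterministic times. We have not proved tightness of paths in Theorem
\ref{thm1} or Theorem \ref{thm2}(iii), and Theorem \ref{thm2}(i) does not
exclude changes at exceptional times before $\ep_n$. For a fixed $t>0$ we
expect $(\Xi_n(0),\Xi_n(t))$ to converge to a nontrivial coupling of two
$\mathrm{Sine}_\beta$ processes, but we have not proved this.

One may also resample the diagonal and the off-diagonal entries at different
rates. The factor $1+\omega_k$ in (\ref{cov}) is then lost. At the center of
the spectrum the averaged operator involves the sums of the phases as well as
their differences, and we do not know a closed formula for the correlation of
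the index in that case.

\end{document}
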